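# QuorumGuard: Byzantine-robust Federated Learning with Logarithmically Many Server Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust federated learning (FL) methods such as AFLGuard tolerate a malicious majority by comparing client updates with a server update computed on a trusted dataset. Their guarantees require the server to recompute this update throughout training. We ask how many server updates are really needed. Suppose at least $h$ of $n$ clients are benign, and let $N=\lfloor n/h\rfloor$. For smooth, strongly convex losses and a known bound on client delays, we propose *QuorumGuard*, which uses $\lfloor\log_2N\rfloor$ server updates in the entire run. This number does not depend on the dimension, the condition number, or the target accuracy, and it is exactly optimal. We also determine the cost of asynchrony. If the maximum delay $\tau$ is unknown and training must end by time $W\tau$, the optimal number is $\Theta(E\log(1+N/E))$ with $E=1+\log_W\tau$. With no delay bound, it is $N-1$.

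## 1 Introduction

**Background and Motivation:** In FL, a server trains a global model from the updates of clients, some of which may be malicious. If the malicious clients form a majority, the server needs information of its own. In AFLGuard [9], it computes a gradient $g_s$ on a trusted dataset and accepts a client update $g$ only if $\|g-g_s\|\le\lambda\|g_s\|$. We call one computation of $g_s$ an *audit*.

AFLGuard audits once every $\tau_s$ iterations, where $\tau_s$ is the *server delay*. Its experiments succeed with $\tau_s$ as large as 200. Its theorem, however, assumes $\tau_s=0$, so the server computes a gradient for every gradient it receives. Zeno++ [15] allows a bounded server delay, which still makes the number of audits grow with the length of training. Every audit costs the server a gradient computation and an access to the trusted data. This raises the following question:

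*How rarely can the server audit while tolerating any number of malicious clients, and how does the answer depend on the client delay?*

**Our Work:** We answer both parts. For smooth, strongly convex losses and a sufficiently small target error, the optimal numbers of audits are as follows.

| Benign client delay | Optimal number of audits |
|---|---|
| Known bound | $\lfloor\log_2N\rfloor$ |
| Unknown bound $\tau$, training ends by time $W\tau$ (for large enough $W$) | $\Theta(E\log(1+N/E))$, where $E=1+\log_W\tau$ |
| No bound | $N-1$ |

For example, with 100 clients of which only one is benign, the first row gives 6 audits and the last gives 99.

The idea behind the logarithmic bound is to follow the majority even when it is malicious. Any two majorities share a client, and smoothness and strong convexity can be tested on pairs of replies without trusted data. The majority's replies therefore satisfy every pairwise inequality of a true gradient. We show that this forces the majority either to split or to declare some model optimal. In both cases, one audit ends training or halves the set of clients.

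Our contributions are:

- We propose QuorumGuard, which tolerates noisy gradients and uses the optimal number of audits. A variant attains the optimal order of error with almost the same number.
- We determine the trade-off between audits and client delay up to absolute constants, and exactly at both ends.
- We show that non-convex losses need $N-1$ gradient audits even with known delays, but only $\lfloor\log_2N\rfloor$ if loss values are also checked.

## 2 Preliminaries and Related Work

### 2.1 Background

**Notations:** The norm $\|\cdot\|$ is Euclidean, and $[n]=\{1,\dots,n\}$. The expected loss is $F:\mathbb R^d\to\mathbb R$, its minimizer is $\theta^*$, and the initial model is $\theta^0$.

**Pairwise Inequalities:** Let $f$ be $\mu$-strongly convex and $L$-smooth (its gradient is $L$-Lipschitz), and let $\kappa=L/\mu$. Put $w=\theta-\theta'$ and $\Delta=\nabla f(\theta)-\nabla f(\theta')$. Completing the square in [2, Lemma 3.11] gives

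$$\Big\|\Delta-\tfrac{L+\mu}{2}w\Big\|\le\tfrac{L-\mu}{2}\|w\|.\tag{1}$$

This implies $\|\Delta\|\le L\|w\|$ and $\langle\Delta,w\rangle\ge\mu\|w\|^2$. Applied to $F$, it gives $\|\theta-\theta^*\|\le\|\nabla F(\theta)\|/\mu$. We also use the standard inequality $\langle\Delta,w\rangle\ge\|\Delta\|^2/L$.

### 2.2 Learning with a Malicious Majority

**Trusted Data:** FLTrust [5], Zeno++ [15], and AFLGuard [9] consult trusted data throughout training. Semi-verified learning [6] first produces a list of about $n/h$ candidates and then uses trusted data to select one. Checking the candidates in turn takes a number of audits linear in $N$.

**Trusted Computation:** The closest result is due to Hofmeister et al. [11]. In their gradient codes, each example is assigned to $s+u$ workers, of which at most $s$ are malicious. For fractional repetition assignments, they prove that $\lfloor s/u\rfloor$ single-example gradients computed by the server are necessary and sufficient for exact gradient recovery. With $s=n-h$ and $u=h$, this number is $N-1$. Refereed delegation [4] and refereed learning [3] likewise settle disputes between competing provers with a small trusted check.

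**Techniques We Build On:** Following a majority and discarding it when it errs is the halving algorithm [13]. Searching for a query that splits the remaining hypotheses appears in exact learning [10] and generalized binary search [14]. Our consistency test resembles the Lipschitz filter of Kardam [7]. Our first search adapts recursive regularization [1], and our second uses the norm penalty of RSA [12]. Unknown delay bounds, growing timeouts, and the indistinguishability of slow and faulty parties are classical in distributed computing [8].

**Differences between QuorumGuard and Earlier Methods:** To our knowledge, earlier audit counts are linear in either $N$ or the number of iterations. QuorumGuard avoids the lower bound of [11] because it only needs a good final model, and every gradient it follows may be false. Unlike the halving algorithm, it is not told when the majority errs. Unlike generalized binary search, it is not given the hypotheses, since malicious clients choose their replies adaptively.

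## 3 Problem Formulation

**Threat Model:** There are $n$ clients with fixed identities, of which at least $h\ge1$ are benign. The attacker has full knowledge of the system. Malicious clients may send arbitrary replies or stay silent. The attacker also chooses the response time, or *delay*, of each benign reply, subject to the bound in force. Server computation takes no time.

**Defense Goals:** In every execution, the server must stop and output a model close to $\theta^*$. We minimize the worst-case number of audits. Methods are deterministic unless stated otherwise.

**Server's Capability and Knowledge:** The server knows $n$, $h$, and the constants below. It may request a gradient from any client at any model, and it may audit any model. We write $\delta\ge0$ for the error of benign and server gradients, and $R$ for a bound on $\|\theta^0-\theta^*\|$. The optimization tolerance is $\epsilon\in(0,R/2]$.

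## 4 QuorumGuard

In this section, the server knows a bound on benign delays.

**Intuitions:** Training proceeds in *stages*. Each stage begins with at most $M$ *active* clients and runs a search from $\theta^0$ without trusted data. The search finds a model at which an audit is certain to be useful.

**Acceptance Criteria:** To *poll* a model, the server sends it to all active clients and waits for the delay bound. It removes a client that is late, or whose reply at $\theta^0$ has norm above $LR+\delta$. It also removes a client if two of its replies in the stage, $g$ at $\theta$ and $g'$ at $\theta'$, violate

$$\Big\|g-g'-\tfrac{L+\mu}{2}(\theta-\theta')\Big\|\le\tfrac{L-\mu}{2}\|\theta-\theta'\|+2\delta.\tag{2}$$

Fix $p\in[1/2,1)$. A *quorum* is a set of more than $pM$ active clients whose replies lie within $4\delta$ of the reply $c$ of one of them. We call $c$ the *center*. If several quorums exist, the server picks any one. The number $M$ stays fixed during a stage, even when clients are removed.

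**Algorithm of QuorumGuard:** The threshold $\rho$ is set by the search.

> **Algorithm 1.** Make all clients active, set $M=n$, and repeat:
>
> 1. Run a search. It stops at a model $\theta$ that has either no quorum, or a quorum with $\|c\|\le\rho$.
> 2. If $pM<h$, output $\theta$.
> 3. Audit $\theta$ to obtain $g_s$. If $\|g_s\|\le\rho+6\delta$, output $\theta$.
> 4. Remove every client whose last reply is farther than $2\delta$ from $g_s$. Set $M\leftarrow pM$.

We give two searches. Both stop as soon as a poll has no quorum.

**Anchored Search ($p=1/2$):** This search uses only ordinary gradient replies. Let $J=\lceil\log_2\kappa\rceil$, $\mu_j=2^j\mu$, and $\eta=1/(3L)$. Set

$$\sigma=10\delta+\frac{\mu\epsilon}{7J+6},\qquad \rho=(7J+6)\sigma,$$

$$b_0=\lceil3\kappa\ln(2+LR/\sigma)\rceil,\qquad b_j=\lceil6L/\mu_j\rceil\ \ (j\ge1),\qquad T_j=1+\sum_{i=j}^Jb_i.$$

The search runs levels $j=0,\dots,J$. Level $j$ starts at the anchor $\theta_j^0=z_j$, where $z_0=\theta^0$. For $0\le t<T_j$, it polls $\theta_j^t$, obtains a center $c$, and sets

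$$\theta_j^{t+1}=\theta_j^t-\eta\,v_j(\theta_j^t,c),\qquad v_j(\theta,c)=c+\sum_{i=1}^j\mu_{i-1}(\theta-z_i).$$

The next anchor is $z_{j+1}=\theta_j^{b_j}$. The search ends at $z_{J+1}$, which is the last model polled.

**Saturated Search ($p=(1+\gamma)/2$, with $0<\gamma\le1/3$):** Each poll now carries a number $G>0$. A benign client with local loss $f_i$ returns its reply $g=\nabla f_i(\theta)$ together with

$$u=\nabla f_i(y),\qquad y=\arg\min_{y'}\ \{f_i(y')+G\|y'-\theta\|\}.$$

In place of (2), the server applies the following tests. Primes denote the next poll.

- **(S1)** $\|u\|\le G$, and $u=g$ whenever $\|g\|<G$.
- **(S2)** The replies $g,g'$ satisfy (2) without the term $2\delta$.
- **(S3)** If $G'=G$, then $\langle u'-u,\theta'-\theta\rangle\ge\|u'-u\|^2/L$.
- **(S4)** If $\theta'=\theta$ and $G'<G$, then $\|u'-u\|^2\le G^2-G'^2$.

Let $\bar u=\frac1M\sum_iu_i$, summed over the clients that were active when the stage began. A removed client keeps its last accepted $u_i$ (zero if there is none), projected onto the ball of radius $G$.

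Set $\rho=\mu\epsilon+100\delta/\gamma$, and start with $G=\rho+4(LR+\delta)/\gamma$. After each poll, the server applies the first of these rules that fits:

1. If $G\le\rho$, stop.
2. If $\|\bar u\|>\gamma G/8$, *move*: $\theta\leftarrow\theta-\bar u/L$.
3. Otherwise, *shrink*: $G\leftarrow G\sqrt{1-\gamma^2/256}$.

## 5 Theoretical Security Analysis

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth, and $\|\theta^0-\theta^*\|\le R$.

**Assumption 2.** Every benign reply and every audit at a model $\theta$ is within $\delta$ of $\nabla F(\theta)$.

**Assumption 3** (for Theorem 2 only). Each benign client has a $\mu$-strongly convex, $L$-smooth local loss $f_i$ with $\|\nabla f_i-\nabla F\|\le\delta$, and it solves its local problem exactly.

**Remark.** The errors in Assumption 2 may be biased and adversarial. They can represent sampling noise, heterogeneity, and a shifted trusted dataset. The bound is needed only at the models actually queried. If it holds with probability $1-\beta$, so do our guarantees.

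**Theorem 1.** *Suppose Assumptions 1–2 hold and a delay bound is known. With the anchored search, QuorumGuard makes at most $\lfloor\log_2N\rfloor$ audits and outputs $\theta$ with*

$$\|\theta-\theta^*\|\le\epsilon+70\,(\lceil\log_2\kappa\rceil+1)\,\delta/\mu.$$

*It has at most $1+\lfloor\log_2N\rfloor$ stages, each with at most $T=O(\kappa\log(\kappa R/\epsilon))$ polls.*

*Proof.* See Appendix A.1.

**Theorem 2.** *Suppose Assumptions 1–3 hold and a delay bound is known. With the saturated search, QuorumGuard makes at most $(1+3\gamma)\log_2(n/h)$ audits and outputs $\theta$ with*

$$\|\theta-\theta^*\|\le\epsilon+107\,\delta/(\gamma\mu).$$

*Each stage has $O(\kappa\gamma^{-3}\log(\kappa R/(\gamma\epsilon)))$ polls.*

*Proof.* See Appendix A.2.

**Remark.** For $\delta\le\mu R$, no number of audits gives error below $\delta/\mu$. Indeed, the reply $\mu\theta$ is valid for both of the one-dimensional losses $\frac\mu2(\theta\pm\delta/\mu)^2$. So for fixed $\gamma$, Theorem 2 achieves the same order of error as the best method that audits every iteration.

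All our lower bounds hold even if benign clients know $F$ and answer arbitrary questions about it.

**Theorem 3.** *Let $\delta=0$ and $N\ge2$, and let the delay bound be known. Consider methods with error at most $\epsilon$ under Assumption 1.*

1. *If $\kappa\ge12$ and $\epsilon<R/N^3$, every deterministic method needs $\lfloor\log_2N\rfloor$ audits.*
2. *If $\kappa\ge6N$ and $\epsilon<R/(2N)$, every randomized method that succeeds with probability at least $1/2$ needs $\log_2N-2$ audits.*

*Proof.* See Appendix A.3.

## 6 Beyond Known Delays and Convex Losses

**Impact of an Unknown Client Delay:** A server that does not know the delay bound faces a choice. It can wait until many clients have replied, which makes an audit more useful, or it can audit the clients it has heard from. Call a method *$W$-patient* if, for every $\tau\ge1$, it stops by time $W\tau$ whenever benign delays are at most $\tau$. The method is not given $\tau$. Let

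$$E=1+\log_W\tau,\qquad\Psi(E)=E\log_2(1+N/E).$$

**Theorem 4.** *Suppose Assumptions 1–2 hold and $N\ge2$.*

1. *If $W\ge4T^2(1+\log_{4/3}(n/h))^2$, there is a $W$-patient method with the error of Theorem 1 that makes at most $8\Psi(E)+1$ audits, for every $\tau\ge1$.*
2. *Let $W\ge2$, $\tau\ge1$, $\delta=0$, $\kappa\ge12$, and $\epsilon<8^{-\Psi(E)}R$. Every $W$-patient method with error at most $\epsilon$ makes at least $\Psi(E)/9$ audits in some execution with benign delays at most $\tau$.*

*Proof.* See Appendix A.4.

**Impact of an Unbounded Client Delay:** As $\tau\to\infty$, the function $\Psi(E)$ becomes linear in $N$. The next theorem gives the exact limiting count. It also shows that, below this count, the clients are of no help in the worst case.

**Theorem 5.** *Suppose Assumptions 1–2 hold and benign replies are only guaranteed to arrive eventually.*

1. *$N-1$ audits suffice for error $\epsilon+9\delta/\mu$.*
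2. *Any error guaranteed with $K\le N-2$ audits can also be guaranteed with $K$ audits and no clients.*

*In particular, $N-1$ is optimal when $\delta=0$, $\kappa\ge12$, and $\epsilon<8^{-N}R$.*

*Proof.* See Appendix A.5.

**Impact of Non-convexity:** AFLGuard compares only gradients. Without convexity, this restriction increases the number of audits exponentially.

**Theorem 6.** *Let $F\ge0$ be $L$-smooth with $F(\theta^0)\le B$. Let $\delta=0$, let the delay bound be known, and require $\|\nabla F(\theta)\|\le\epsilon$.*

1. *If audits return only gradients and $\epsilon\le\sqrt{LB}/(4N)$, then $N-1$ audits are necessary and sufficient.*
2. *If benign replies and audits also contain the exact loss, then $\lfloor\log_2N\rfloor$ audits suffice, with at most $2+2LB/\epsilon^2$ polls per stage.*

*Proof.* See Appendix A.6.

## 7 Conclusion and Future Work

For smooth, strongly convex losses, the number of trusted server updates need not grow with the length of training. It is logarithmic in $n/h$ when the server can wait for all benign clients, and it rises to linear as that ability is lost.

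Our results are theoretical. They count accesses to the trusted data and polls, but not the server's arithmetic on client replies. One open question is whether polynomially many polls can achieve the audit count of Theorem 1 together with error $\epsilon+O(\delta/\mu)$. Another is how to adapt to an unknown $\delta$.

## A Appendix

### A.1 Proof of Theorem 1

By Lemma 2, the anchored search meets the requirement of Step 1 of Algorithm 1. Lemma 1 with $p=1/2$ then gives at most $\lfloor\log_2(n/h)\rfloor=\lfloor\log_2N\rfloor$ audits, and

$$\|\theta-\theta^*\|\le(\rho+7\delta)/\mu=\epsilon+(70J+67)\delta/\mu.$$

Every stage except possibly the last contains an audit. The number of polls in a stage is at most

$$\sum_{j=0}^JT_j=J+1+\sum_{i=0}^J(i+1)b_i=b_0+O(\kappa)=O(\kappa\log(\kappa R/\epsilon)).$$

It remains to prove the two lemmas.

**Lemma 1.** *Suppose benign clients pass all tests and each search stops as required in Step 1. Then Algorithm 1 makes at most $\lfloor\log_{1/p}(n/h)\rfloor$ audits, and its output satisfies $\|\nabla F(\theta)\|\le\rho+7\delta$.*

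*Proof.* A benign reply is within $2\delta$ of $g_s$, so benign clients are never removed. We claim that Step 4 leaves at most $pM$ clients.

- Suppose there is no quorum. The surviving replies are pairwise within $4\delta$, so there are at most $pM$ of them.
- Suppose there is a quorum. Its replies have norm at most $\rho+4\delta$, while $\|g_s\|>\rho+6\delta$. The whole quorum is therefore removed, leaving fewer than $(1-p)M\le pM$ clients.

Thus $M$ always bounds the number of active clients. The $k$th audit occurs only if $p^kn\ge h$, which gives the count.

An output in Step 3 has $\|\nabla F(\theta)\|\le\rho+7\delta$. Now consider an output in Step 2, where $pM<h$. The benign clients form a quorum, so the search stopped with a quorum satisfying $\|c\|\le\rho$. At most $M-h<pM$ active clients are malicious, so that quorum contains a benign client. Hence $\|\nabla F(\theta)\|\le\rho+5\delta$. ∎

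**Lemma 2.** *If every poll of the anchored search has a quorum, the last center satisfies $\|c\|\le(7J+6)\sigma$. This holds even if all active clients are malicious.*

*Proof.* Take two polls of the stage, with models and centers $(\theta,c)$ and $(\theta',c')$. Both quorums have more than $M/2$ members among the at most $M$ initially active clients. They therefore share a client, and this client passed (2) on this pair of polls. With $w=\theta-\theta'$, we get

$$\Big\|c-c'-\tfrac{L+\mu}2w\Big\|\le\tfrac{L-\mu}2\|w\|+10\delta.$$

We have $v_j(\theta,c)-v_j(\theta',c')=c-c'+(\mu_j-\mu)w$. Also $1-\eta(\frac{L-\mu}2+\mu_j)>0$, because $\mu_j<2L$. The triangle inequality now gives, for every $j\le J$,

$$\big\|w-\eta\big(v_j(\theta,c)-v_j(\theta',c')\big)\big\|\le(1-\eta\mu_j)\|w\|+\eta\sigma.\tag{3}$$

The centers need not be the gradients of any convex function, so we have no minimizer to compare with. We compare trajectories with each other instead.

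Let $D_j=\max_{t\le T_j}\|\theta_j^t-z_j\|$. Note that $T_j=b_j+T_{j+1}$, where $T_{J+1}=1$. For $t\le T_{j+1}$, apply (3) to polls $t+s$ and $s$ of level $j$, for $s=0,\dots,b_j-1$. This gives

$$\|\theta_j^{b_j+t}-z_{j+1}\|\le e^{-\eta\mu_jb_j}D_j+\sigma/\mu_j.\tag{4}$$

We prove by induction on $j$ that

$$\|\theta_j^{b_j+t}-z_{j+1}\|\le2\sigma/\mu_j\qquad(0\le t\le T_{j+1}).\tag{5}$$

*Level $0$.* The first center has norm at most $LR+\delta$. Applying (3) to polls $t$ and $0$ gives

$$\|\theta_0^{t+1}-z_0\|\le(1-\eta\mu)\|\theta_0^t-z_0\|+\eta(LR+2\sigma).$$

Hence $D_0\le(LR+2\sigma)/\mu$. By the choice of $b_0$, (4) implies (5).

*Level $j\ge1$.* For $t\le T_j$, let $y^t=\theta_{j-1}^{b_{j-1}+t}$. For $t<T_j$, let $c^t$ be the center of that poll. Then $y^0=z_j=\theta_j^0$, and

$$y^{t+1}=y^t-\eta v_j(y^t,c^t)+\eta\mu_{j-1}(y^t-z_j).$$

By (5) for level $j-1$, the last term has norm at most $2\eta\sigma$. So (3) gives

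$$\|\theta_j^{t+1}-y^{t+1}\|\le(1-\eta\mu_j)\|\theta_j^t-y^t\|+3\eta\sigma.$$

It follows that $\|\theta_j^t-y^t\|\le3\sigma/\mu_j$ for all $t\le T_j$, and therefore

$$D_j\le3\sigma/\mu_j+2\sigma/\mu_{j-1}=7\sigma/\mu_j.$$

Since $\eta\mu_jb_j\ge2$ and $e^2>7$, (4) implies (5).

*The last poll.* Let $\theta=z_{J+1}$, with center $c$. Using (5) with $j=J$ and $t=1$, and using $\mu_J\ge L$, we get $\|v_J(\theta,c)\|\le2\sigma/(\eta\mu_J)\le6\sigma$. For $1\le i\le J$,

$$\mu_{i-1}\|\theta-z_i\|\le\mu_{i-1}\sum_{j=i}^JD_j\le7\sigma.$$

The definition of $v_J$ now gives $\|c\|\le(7J+6)\sigma$. ∎

### A.2 Proof of Theorem 2

Lemmas 3 and 4 below allow us to apply Lemma 1. The error is at most $(\rho+7\delta)/\mu\le\epsilon+107\delta/(\gamma\mu)$. For $\gamma\le1/3$, we have

$$\log_2(1/p)\ge1-\gamma/\ln2\ge1/(1+3\gamma),$$

which gives the audit count.

**Lemma 3.** *Benign clients pass (S1)–(S4).*

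*Proof.* The local problem has a unique minimizer $y$. It is characterized by two conditions: $\|u\|\le G$, and $\theta-y=au$ for some $a\ge0$ with $a=0$ unless $\|u\|=G$. If $\|g\|\le G$, then $y=\theta$ meets these conditions. This proves (S1). Test (S2) is (1).

For (S3), we have $a\langle u-u',u\rangle\ge0$, because $a>0$ implies $\|u\|=G\ge\|u'\|$. Likewise, $a'\langle u'-u,u'\rangle\ge0$. Hence

$$\langle u-u',\theta-\theta'\rangle\ge\langle u-u',y-y'\rangle\ge\|u-u'\|^2/L.$$

For (S4), if $\|g\|\le G'$ then $u=u'=g$. Otherwise $a'>0$ and $\|u'\|=G'<\|u\|$. Monotonicity of $\nabla f_i$ gives $\langle u-u',a'u'-au\rangle\ge0$, so

$$a'\langle u-u',u'\rangle\ge a\langle u-u',u\rangle\ge0.$$

Therefore $\|u-u'\|^2\le\|u\|^2-\|u'\|^2\le G^2-G'^2$. ∎

**Lemma 4.** *The saturated search stops as required in Step 1, within the number of polls stated in Theorem 2.*

*Proof.* A shrink occurs only when $G>\rho$, so we always have $G\ge\frac34\rho\ge75\delta/\gamma$. We prove that every poll with a quorum satisfies:

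- **(i)** $\|\bar u\|\le\gamma G/4$;
- **(ii)** every quorum member has $\|g\|<G$, and hence $u=g$.

Both hold at the first poll, where all accepted replies have norm at most $LR+\delta\le\gamma G/4$.

Suppose they hold at a poll with quorum $S$, and put $s=|S|/M>p$. Then $\|\bar u\|\ge s(\|c\|-4\delta)-(1-s)G$. Together with (i), this gives

$$\|c\|\le4\delta+\frac{1-p+\gamma/4}{p}\,G\le4\delta+\Big(1-\frac{3\gamma}4\Big)G.$$

Let $S'$ be the quorum of the next poll. Then $|S\cap S'|>(2p-1)M=\gamma M$. By (S2), the reply of a shared client changes by at most $L\|\theta'-\theta\|\le\gamma G/4$. Every member of $S'$ therefore has

$$\|g'\|\le\|c\|+4\delta+\frac{\gamma G}4+8\delta\le16\delta+\Big(1-\frac\gamma2\Big)G\le\Big(1-\frac\gamma4\Big)G<G'.$$

This proves (ii) at the next poll.

In a shrink, each $u_i$ changes by at most $\gamma G/16$. For active clients this is (S4). For removed clients, the projection changes $u_i$ by at most $G-G'\le\gamma G/16$. Thus $\|\bar u'\|\le3\gamma G/16\le\gamma G'/4$, which is (i).

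In a move, let $w=-\bar u/L$ and $\Delta=\bar u'-\bar u$. The inequality in (S3) also holds for removed clients, whose vectors do not change. Averaging it and using Jensen's inequality gives $\langle\Delta,w\rangle\ge\|\Delta\|^2/L$.

By (ii) and (S2), each client in $S\cap S'$ has $\langle u_i'-u_i,w\rangle\ge\mu\|w\|^2$. All other such terms are nonnegative, so $\langle\Delta,w\rangle\ge\gamma\mu\|w\|^2$. Combining the two bounds,

$$\|\bar u'\|^2=\|\bar u\|^2-2L\langle\Delta,w\rangle+\|\Delta\|^2\le\|\bar u\|^2-L\langle\Delta,w\rangle\le(1-\gamma/\kappa)\|\bar u\|^2.$$

This proves (i). It also shows that there are at most $\lceil(\kappa/\gamma)\ln4\rceil$ consecutive moves.

Initially $G/\rho\le2+4\kappa R/(\gamma\epsilon)$, so there are $O(\gamma^{-2}\log(\kappa R/(\gamma\epsilon)))$ shrinks. If the last poll has a quorum, then (ii) gives $\|c\|<G\le\rho$. ∎

### A.3 Proof of Theorem 3

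By rescaling, take $\mu=R=1$ and $\theta^0=0$. We work in one dimension. In higher dimensions, add half the squared norm of the other coordinates. A *group* is a set of $h$ clients, and there are $N$ disjoint groups. Clients that are not used stay silent.

**A Tree of Losses:** Fix $b\ge2$. Each node $v$ of an infinite $b$-ary tree has a closed interval $C_v$ with center $m_v$, and a continuous piecewise linear function $\phi_v$. On $C_v$, we have $\phi_v(x)=2(x-m_v)$. The root has interval $[-1,1]$ and function $2x$.

To define the children of $v$, translate and rescale so that $C_v=[-1,1]$, scaling both axes equally. Cut $[-\frac12,\frac12]$ into $b$ equal intervals $I_1,\dots,I_b$. The interval $C_j$ of child $j$ is the middle half of $I_j$. Set

$$\phi_j(x)=\begin{cases}\phi_v(x),&x\notin[-1,1],\\ x-1,&-1\le x\le\min I_j,\\ 2(x-m_j),&x\in C_j,\\ x+1,&\max I_j\le x\le1,\end{cases}$$

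and interpolate linearly on the two remaining gaps. Each gap has length $1/(4b)$ and a rise between $1/4$ and $3/2$. All slopes therefore lie in $[1,6b]$.

It follows that $\phi_v$ is the derivative of a $1$-strongly convex, $6b$-smooth loss with minimizer $m_v$. The tree has two further properties:

- Every descendant of $v$ has its minimizer in $C_v$, and its derivative equals $\phi_v$ outside $C_v$.
- The intervals of two siblings at depth $k$ are at distance at least $2(4b)^{-k}$.

**Part 1:** Take $b=2$. The *tree attacker* keeps a current node, initially the root. On an audit at $x$, it moves to a child $v$ with $x\notin C_v$ and answers $\phi_v(x)$. Every descendant of the current node is then consistent with all audits so far.

Let $k=\lfloor\log_2N\rfloor$. Assign the $2^k$ losses at depth $k$ to different groups, and let each group behave as benign clients with its loss would.

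Suppose the method stops after fewer than $k$ audits. Each child of the current node has an assigned loss in its subtree. Either of these two losses could be $F$, with its group benign. Their minimizers are at least $2\cdot8^{-k}>2\epsilon$ apart, so the output fails for one of them.

**Part 2:** Take $b=N$. Assign the children of the root to the $N$ groups, and choose the benign group $j$ uniformly at random. The behavior of the clients does not depend on $j$.

The answer to an audit at $x$ is determined by which of three cases holds: $x\le\min I_j$, or $x\ge\max I_j$, or $x$ is interior to $I_j$. The last case holds for at most one $j$.

Let $s_K$ be the largest number of indices $j$ on which a deterministic method with $K$ audits succeeds. The minimizers are more than $2\epsilon$ apart, so $s_0\le1$. The three cases give $s_K\le2s_{K-1}+1$, and hence $s_K<2^{K+1}$. Averaging over the random seed, success probability $1/2$ requires $2^{K+1}>N/2$. ∎

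### A.4 Proof of Theorem 4

We use the fact that $x\mapsto x\log_2(1+a/x)$ is increasing and is at most $a/\ln2$.

**Part 1:** Let $D=\sqrt W$. In *epoch* $j=0,1,\dots$, run Algorithm 1 with the anchored search and timeout $D^j$, with these changes:

- A late client is suspended until the next epoch. A client that fails a test or an audit is removed permanently.
- Each stage sets $M$ to the number of active clients. If $M<h$, the epoch ends.
- If fewer than $3M/4$ clients are active after a poll, a new stage begins without an audit.
- Step 2 is omitted.

Every output passes Step 3, so it satisfies the error bound. Benign clients are never removed permanently. Lemma 2 and the analysis of Step 4 remain valid when no benign client is active.

Each unsuccessful stage multiplies the number of active clients by at most $3/4$. An epoch therefore has at most $T'=T(1+\log_{4/3}(n/h))$ polls.

In epoch $j^*=\lceil\log_D\tau\rceil$, no benign client is suspended, so the method stops by the end of this epoch. The total time is at most

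$$2T'D^{j^*}\le2T'D\tau\le W\tau.$$

The number of epochs is $m\le j^*+1\le2E$.

A failed audit starts with at least $3M/4$ active clients and leaves at most $M/2$. It thus removes at least $M/4$ clients permanently. Suppose epoch $j$ has $k_j$ failed audits. The value of $M$ at least halves from one to the next, and the last value is at least $h$. These audits therefore remove at least $h(2^{k_j}-1)/4$ clients. Summing over epochs,

$$\sum_j(2^{k_j}-1)\le4n/h\le8N.$$

Jensen's inequality gives

$$\sum_jk_j\le m\log_2(1+8N/m)\le2E\log_2(1+4N/E)\le8\Psi(E).$$

The final, successful audit adds one.

**Part 2:** Set

$$m=\min\{1+\lfloor\log_{2W}\tau\rfloor,\lfloor N/2\rfloor\},\qquad k=\lfloor\log_2(N/m)\rfloor\ge1,\qquad K=mk.$$

Since $m\le E$, we have $K\le\Psi(E)$. We also have $K\ge\Psi(E)/9$:

- If $m=\lfloor N/2\rfloor$, then $K\ge N/3\ge\Psi(E)/9$.
- Otherwise $m\ge E/3$ and $3k\ge\log_2(1+N/m)$, so $K\ge\Psi(m)/3\ge\Psi(E)/9$.

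Run the tree attacker until the method requests its $K$th audit. Until then, the current node has depth less than $K$. Losses in the subtrees of its two children therefore have minimizers more than $2\epsilon$ apart.

The clients appear in $m$ *waves*. Wave $j$ consists of $2^k$ fresh groups, which are silent until time $\tau_j=(2W)^{j-1}\le\tau$. At that time, they are assigned the losses $k$ levels below the current node. From then on, they immediately answer all pending and new requests as benign clients with those losses would. Their delays are at most $\tau_j$. There are enough groups because $m2^k\le N$.

We make two observations.

(a) Before the last wave begins, the method cannot stop. A group that is still silent could be benign and hold the loss of either child of the current node.

(b) While fewer than $k$ audits have been made since wave $j$ began, the method cannot stop. Each child of the current node has a loss of wave $j$ in its subtree. Both choices give a valid execution with benign delays at most $\tau_j$.

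In the executions of (b), the method must stop by time $W\tau_j<\tau_{j+1}$. So it makes $k$ audits in each wave before the next wave begins, unless it reaches $K$ audits earlier. It therefore requests a $K$th audit, at the latest as the $k$th audit of the last wave. By (a) or (b), the run up to this request extends to a valid execution with benign delays at most $\tau$. ∎

### A.5 Proof of Theorem 5

**Part 1:** Let $\rho=\mu\epsilon+4\delta$. For each client, the server runs a separate sequence $\theta\leftarrow\theta-g/L$ on that client's replies, until $\|g\|\le\rho$. The resulting model is a *candidate*. For a benign client, each earlier step lowers $F$ by at least

$$\frac{\|g\|^2}{2L}-\frac{\delta\|g\|}{L}\ge\frac{\rho^2}{4L}.$$

So every benign client eventually produces a candidate.

Each candidate is sent to all clients. A reply of norm at most $\rho+2\delta$ *endorses* it. When $h$ active clients endorse a candidate, the server acts as follows:

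- If fewer than $2h$ clients are active, it outputs the candidate.
- Otherwise it audits. If $\|g_s\|\le\rho+4\delta$, it outputs the candidate. If not, it removes the endorsers.

A failed audit removes at least $h$ clients, all of them malicious. Audits occur only while at least $2h$ clients are active, so there are at most $N-1$ audits.

A benign client's candidate is eventually endorsed by all benign clients and would pass an audit. Hence the method stops. If fewer than $2h$ clients are active, some endorser is benign. Every output therefore has $\|\nabla F(\theta)\|\le\rho+5\delta$, which gives the error bound.

**Part 2:** A server without clients simulates the method, including its clock, with imaginary groups $A_0,\dots,A_K$. After $j$ audits, it picks any admissible loss $F_j$ consistent with their answers. Until the next audit, $A_j$ answers all pending and new requests as benign clients with loss $F_j$ would. All other clients are silent.

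The method must eventually audit or stop. Otherwise, we would have a valid non-terminating execution with loss $F_j$ and benign group $A_j$.

Since $K+2\le N$, one group is never used. The simulated run is therefore a valid execution for the true loss, in which the unused group is benign and replies only after the method stops. The method's audit bound and error bound thus apply to the simulation.

For the final claim, run the tree attacker against a server without clients. After at most $N-2$ audits, the two children of the current node have minimizers more than $2\cdot8^{-N}R$ apart. Both are consistent with all audits. ∎

### A.6 Proof of Theorem 6

**Part 1:** The method of Appendix A.5 with $\rho=\epsilon$ bounds the gradient norm using only smoothness and $F\ge0$. So $N-1$ audits suffice.

For necessity, let $w=8\epsilon N/L$. For $j\in[N]$, define

$$F_j'(x)=\begin{cases}-2\epsilon+L\operatorname{dist}(x,w\mathbb Z),&\lfloor x/w\rfloor\equiv j\pmod N,\\ -2\epsilon,&\text{otherwise}.\end{cases}$$

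This derivative is $L$-Lipschitz. Its integral over a period is $Lw^2/4-2\epsilon Nw=0$. So $F_j$ is periodic, and its oscillation is at most $2\epsilon Nw=16\epsilon^2N^2/L\le B$. Normalize its minimum to zero.

Let group $j$ behave according to $F_j$, and answer every audit with $-2\epsilon$. Each audit excludes at most one loss, so at least two remain after $N-2$ audits. The sets $\{x:|F_j'(x)|\le\epsilon\}$ are pairwise disjoint. No output is therefore valid for both remaining losses.

**Part 2:** Use Algorithm 1 with $p=1/2$ and $\rho=\epsilon$. A reply is now a pair $(\ell,g)$ of a loss and a gradient. A quorum consists of more than $M/2$ identical pairs. Step 4 removes every client whose pair differs from the audited one. The proof of Lemma 1 is unchanged.

In place of the earlier tests, the server requires that every reported loss is nonnegative and that the first is at most $B$. It also requires consecutive replies to satisfy

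$$\ell'\le\ell+\langle g,\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2.$$

Benign clients pass these tests.

While the quorum's gradient $c$ has norm above $\epsilon$, the search sets $\theta'=\theta-c/L$. Consecutive quorums share a client, so the quorum's loss drops by more than $\epsilon^2/(2L)$ in each step. It starts at most at $B$ and stays nonnegative. Hence the search stops within $2+2LB/\epsilon^2$ polls. ∎
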